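\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\e}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\qr}{\mathbb{Q}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\dkl}{D_{\textup{KL}}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{The Exact Error of Diffusion HMM Filtering under Rare Transitions, on Networks of Arbitrary Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines how accurately the diffusion hidden Markov model (HMM) strategy tracks a finite state that switches with small probability $\eps$. The network may depend on $\eps$ and may be arbitrarily large, so that information need not cross it before a decision is due. We obtain the error probability of the optimally tuned strategy, with its exact leading constant, from an optimal stopping problem for the random walk on the graph. The weight given to new data has a sharp threshold. Below it, all agents have the same error to first order. Above it, the error of some agent is larger by a power of $1/\eps$. On a fixed network, the formula reduces to the error of the centralized Bayes filter. On large bounded-degree expanders with bounded log-likelihood ratios, it is of order $\eps\log\log(1/\eps)$, which no strategy with one communication round per step can improve. With Gaussian data, the error stays at least of order $\eps\sqrt{\log(1/\eps)}$ on every bounded-degree network, and quantizing the data to one bit can reduce it by an unbounded factor.
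\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{network} that tracks a changing state makes two kinds of error. It reacts late when the state switches, and it is occasionally misled when the state has not switched. Cooperation suppresses the second kind and thereby permits a faster reaction. However, information moves one hop at a time, so only part of a large network can help an agent before its decision is due.

Kayaalp, Bordignon, Vlaski, Matta, and Sayed \cite{kayaalp} introduced the \emph{diffusion HMM strategy} (DHS) for this problem. Every agent propagates its belief through the transition model, multiplies by its likelihood raised to a power $\gamma$, and averages geometrically with its neighbors. They bounded the divergence from the centralized filter in terms of the Dobrushin coefficient $\kappa$ of the chain. For binary Gaussian models, they also proved that the error probabilities converge. Their bound diverges as $\kappa\to1$, a regime that they left open, and the limiting error probabilities were not identified. The analysis therefore does not say how accurate the agents are, how $\gamma$ should be chosen, or what is gained from a larger or better connected network.

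We answer these questions for chains that switch with probability of order $\eps\to0$, with no restriction on the number of agents $K$. The main contributions are the following.
\begin{itemize}
\item In Sec.~\ref{sec:error}, we find the exact first-order error of DHS and the sharp threshold for $\gamma$ (Theorem~\ref{th:main}). Both are determined by one quantity, which we call the \emph{barrier} of the network. The result allows any number of hypotheses, directed graphs, and agents that cannot identify the state on their own.
\item In Sec.~\ref{sec:orders}, we express the order of the barrier through the $\log(1/\eps)$ largest transition probabilities of the random walk on the graph (Theorem~\ref{th:order}).
\item In Sec.~\ref{sec:limits}, we give a lower bound for all decentralized strategies (Theorem~\ref{th:converse}) and evaluate the results on rings, tori, and expanders. This shows when additional agents stop helping, and that the choice $\gamma=K$ fails on large sparse networks.
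\end{itemize}

\section{Related Work}

\subsection{Tracking Slow Markov Chains}

Khasminskii and Zeitouni \cite{kz} found the exact first-order error of the centralized filter, which is of order $\eps\log(1/\eps)$. Khammassi \emph{et al.} \cite{khammassi} showed that adaptive social learning \cite{asl} attains this order on a fixed network. For a single agent and a symmetric binary Gaussian model, Pambukyan and Nersisyan \cite{pambukyan} showed that its exponential forgetting misses the optimal constant by a factor $2\log2$. These results concern a fixed number of agents. The graph then mixes long before a switch is detected, and its geometry does not affect the order of the error.

\subsection{Distributed Detection}

For a state that never changes, the loss due to decentralization is studied in \cite{huang,scala,carpentiero}. Our lower bound uses the information constraint of \cite{carpentiero}, together with the change-of-measure argument of quickest detection \cite{lai}. Consensus versions of the cumulative sum test for a single change appear in \cite{braca,liu}. In the present problem, the disagreement between agents can be as large as the log-belief ratios themselves, so it cannot be treated as a perturbation of the network average.

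Several tools in the proofs come from elsewhere. For two hypotheses, the DHS recursion resembles the harness process with a wall \cite{ferrari}. Splitting a conditioned law into a drift and a martingale is the basic step of the weak convergence approach to large deviations \cite{dupuis}. The reduction to a deterministic variational problem is in the spirit of nonlinear large deviations \cite{chatterjee,eldan}. We also use the smoothed maximum of \cite{nesterov}.

\medskip\noindent\textbf{Notation:} Throughout, $\Lambda\triangleq\log(1/\eps)$ and $x_+=\max\{x,0\}$. Limits are taken along an arbitrary sequence $\eps\to0$, along which the network and $\gamma$ may vary. The letter $C$ denotes positive constants that depend only on the rates $q$, the list of likelihoods, and the constant $C_0$ introduced below. Constants $C'$ may also depend on other fixed parameters. We write $x\sim y$ if $x/y\to1$, and $x\asymp y$ if the ratio stays between two positive constants.

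\section{Problem Formulation}

The state takes values in a fixed set $\Theta$ of $H\ge2$ hypotheses. It is a stationary Markov chain with
\begin{equation}
\bT(\theta'|\theta)=\eps\,q(\theta,\theta'),\qquad \theta'\ne\theta,
\end{equation}
where the rates $q(\theta,\theta')>0$ are fixed. Its stationary law $\pi$ does not depend on $\eps$. Given the state path, the observations $\xi_{k,i}$ are independent over agents $k$ and times $i$. They have density $L_k(\cdot|\theta)$ when the current state is $\theta$.

The combination matrix $A=[a_{\ell k}]$ is doubly stochastic. Let $X_0,X_1,\ldots$ be the random walk that moves from $k$ to $\ell$ with probability $a_{\ell k}$. We write $\e_k$ for expectation over this walk alone, started at $k$, and set
\begin{equation}
P_s(k,\ell)=[A^s]_{\ell k},\qquad (Pf)(k)=\sum_\ell a_{\ell k}f(\ell).
\end{equation}
For an ordered pair $\theta\ne\theta'$, consider the log-likelihood ratio (LLR) $Y=\log[L_\ell(\xi|\theta')/L_\ell(\xi|\theta)]$, with $\xi$ drawn from $L_\ell(\cdot|\theta)$. Define
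\begin{equation}
D_\ell(\theta,\theta')=-\e Y,\qquad \bar D(\theta,\theta')=\frac1K\sum_\ell D_\ell(\theta,\theta'),\qquad I_\ell^{\theta\theta'}(m)=\sup_{u\in\mathbb R}\{um-\log\e e^{uY}\}.
\end{equation}
We omit the pair when it is clear, and let $D_{\max}$ be the largest divergence in the list below.

\begin{assumption}[{\bf Likelihoods}]\label{as:lik}
Each agent's family of likelihoods belongs to a fixed finite list. Within each family, the densities have a common support and every LLR satisfies $\e e^{uY}<\infty$ for all real $u$. If $Y$ is unbounded above, then $-\log\pr(Y\ge y)\sim I_\ell(y)$ as $y\to\infty$. \qed
\end{assumption}

Both classes treated in \cite{kayaalp}, bounded LLRs and Gaussian shifts in mean, satisfy these conditions.

\begin{assumption}[{\bf Evenly spread information}]\label{as:spread}
There is a fixed $C_0$ such that, for all pairs, agents $k$, and $n\ge1$,
\begin{equation}
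\bar D\ge\frac1{C_0},\qquad \Big|\e_k\sum_{s=1}^n(D_{X_s}-\bar D)\Big|\le C_0 .
\end{equation}
\qed
\end{assumption}

Suppose that each pair is distinguished by some agent. Then Assumption~\ref{as:spread} holds for identical agents on any sequence of graphs, for arbitrary agents on a fixed network with primitive $A$, and for a fixed periodic pattern of agents on growing tori. Both assumptions are in force throughout.

\subsection{Diffusion HMM Filtering}

Starting from arbitrary positive beliefs, DHS \cite{kayaalp} iterates
\begin{align}
\eta_{k,i}(\theta)&=\sum_{\theta'}\bT(\theta|\theta')\mu_{k,i-1}(\theta') &&\text{(Evolve)}\\
\psi_{k,i}(\theta)&\propto L_k(\xi_{k,i}|\theta)^\gamma\,\eta_{k,i}(\theta) &&\text{(Adapt)}\\
\mu_{k,i}(\theta)&\propto\prod_\ell\psi_{\ell,i}(\theta)^{a_{\ell k}} &&\text{(Combine)}.
\end{align}
Agent $k$ selects a maximizer of $\mu_{k,i}$, with ties broken in any way. Let $p_{k,i}$ be the probability that this is not the current state, and let $p_k=\limsup_{i\to\infty}p_{k,i}$. We consider all $\gamma\ge1/2$, a range that includes the choices $\gamma=1$ and $\gamma=K$ of \cite{kayaalp}.

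\subsection{Centralized Benchmark}

For a fixed network, the error of the centralized Bayes filter is \cite{kz}
\begin{equation}\label{eq:kz}
p^\star\sim\chi\,\eps\,\frac{\Lambda}{K},\qquad \chi\triangleq\sum_{\theta_0\ne\theta}\frac{\pi(\theta_0)q(\theta_0,\theta)}{\bar D(\theta,\theta_0)} .
\end{equation}
We use this result only for comparison. Note that $\chi\asymp1$ along any sequence of networks.

\section{Probability of Error}\label{sec:error}

\subsection{The Barrier of a Network}

The evolve step keeps every prior probability above a multiple of $\eps$. After division by $\gamma$, the log-belief ratio against a wrong hypothesis therefore settles near
\begin{equation}
b\triangleq\Lambda/\gamma .
\end{equation}
An agent changes its decision once the data have overcome this margin. We now define the largest margin that misleading data of probability $e^{-\lambda}$ can overcome.

Fix a pair of hypotheses. A \emph{field} assigns a real number $m(s,\ell)$ to every lag $s\ge1$ and agent $\ell$. It represents the LLR observed by agent $\ell$ at that lag. Its \emph{cost} is $\sum_{s,\ell}I_\ell(m(s,\ell))$. For $\lambda\ge1$, the \emph{barrier} is
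\begin{equation}\label{eq:barrier}
B(\lambda)\triangleq\max\Big\{1,\ \sup\ \e_k\sum_{s=1}^{\sigma}m(s,X_s)\Big\}.
\end{equation}
The supremum runs over agents $k$, ordered pairs of hypotheses, fields of cost at most $\lambda$, and bounded, possibly randomized, stopping times $\sigma\ge1$ of the walk.

Let $g(s,\ell)$ be the probability that $X_s=\ell$ and $\sigma\ge s$. The expectation in \eqref{eq:barrier} equals $\sum gm$, where the sum is over $(s,\ell)$. Moreover, $g(s,\ell)\le P_s(k,\ell)$ and $\sum g=\e_k\sigma$. Since $\e e^Y=1$, we have $m\le I_\ell(m)$, and hence $B(\lambda)\le\lambda$.

We use the term \emph{Gaussian case} when all agents share one Gaussian family with distinct means and a common variance. Then $I(m)=(m+D)^2/(4D)$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:gauss}
\sup_m\sum gm=2\sqrt{D\lambda}\,\|g\|_2-D\,\e_k\sigma .
\end{equation}

\subsection{Exact Asymptotics}

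\begin{theorem}[{\bf Exact error and sharp threshold}]\label{th:main}
Let $\gamma\ge1/2$ and $b=\Lambda/\gamma$.
\begin{enumerate}
\item[(a)] If $b\to\infty$, then $\min_kp_k\ge(1-o(1))\chi\eps b$. If also $\liminf b/B(\Lambda)>1$, then, uniformly over the agents,
\begin{equation}
p_k\sim\chi\,\eps\,b .
\end{equation}
\item[(b)] Fix $\alpha\in(0,1]$. If $B(\Lambda)\to\infty$ and $\limsup b/B(\alpha\Lambda)<1$, then there is $\alpha'<\alpha$ such that $\max_kp_k\ge\eps^{\alpha'}$ for all small $\eps$.
\item[(c)] If $B(\Lambda)\to\infty$, then
\begin{equation}\label{eq:main}
\boxed{\ \inf_{\gamma\ge1/2}\ \max_k\ p_k\ \sim\ \chi\,\eps\,B\big(\log(1/\eps)\big).\ }
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The condition $B(\Lambda)\to\infty$ holds for every sequence of bounded-degree networks (Appendix~\ref{app:orders}). Some comments follow.
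\begin{itemize}
\item \textbf{Choice of $\gamma$}: The threshold is $\gamma^\star=\Lambda/B(\Lambda)\ge1$. As $\gamma$ increases toward $\gamma^\star$, the error falls like $1/\gamma$. Exceeding $\gamma^\star$ by any fixed percentage multiplies the error of the worst agent by a power of $1/\eps$.
\item \textbf{Informativeness}: Below the threshold, a switch from $\theta_0$ to $\theta$ causes about $b/\bar D(\theta,\theta_0)$ errors. The graph and the tails of the LLRs determine how small $b$ may be.
\item \textbf{Wise and unwise agents}: It was observed in \cite{kayaalp} that agents can have different steady-state errors. Below the threshold, these differences vanish to first order, however irregular the graph is.
\end{itemize}

\begin{corollary}[{\bf Fixed networks}]\label{cor:fixed}
On a fixed network with primitive $A$, $B(\Lambda)\sim\Lambda/K$. Thus $\gamma^\star\to K$, and the optimally tuned DHS has error $(1+o(1))p^\star$. For fixed $\gamma<K$, $p_k/p^\star\to K/\gamma$. For fixed $\gamma>K$, $\max_kp_k/p^\star\to\infty$.
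\end{corollary}
\begin{proof}
Given $\delta>0$, choose $s_0$ such that $P_s\le(1+\delta)/K$ for $s>s_0$. Since $m\le I_\ell(m)$, these lags contribute at most $(1+\delta)\Lambda/K$ to $\sum gm$. The first $s_0$ lags contribute $o(\Lambda)$, because $I_\ell(m)/m\to\infty$ as $m\to\infty$.

Conversely, take $\sigma=n=\lfloor\Lambda/(K\bar D(\theta',\theta))\rfloor$. Set $m(s,\ell)=D_\ell(\theta',\theta)$ for $s\le n$, and use the zero-cost values $-D_\ell(\theta,\theta')$ afterwards. At $m=D_\ell(\theta',\theta)$ the supremum defining $I_\ell^{\theta\theta'}$ is attained at $u=1$ and equals $m$. The cost is therefore at most $\Lambda$, and $\sum gm\ge\Lambda/K-C$. Now apply Theorem~\ref{th:main} and \eqref{eq:kz}.
\end{proof}

\section{The Benefit of Cooperation}

\subsection{Order of the Barrier}\label{sec:orders}

Up to constants, the barrier can be found without solving the stopping problem. Define
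\begin{equation}
W_1(\lambda)=\sup_{k,S}\sum_{(s,\ell)\in S}P_s(k,\ell),\qquad
W_2(\lambda)=\sup_{k,S}\Big(\lambda\sum_{(s,\ell)\in S}P_s(k,\ell)^2\Big)^{1/2},
\end{equation}
where $S$ ranges over sets of at most $\lceil\lambda\rceil$ points $(s,\ell)$ with $s\ge1$.

\begin{theorem}[{\bf Order of the barrier}]\label{th:order}
If all LLRs are bounded, then $B(\lambda)\asymp1+W_1(\lambda)$. In the Gaussian case, $B(\lambda)\asymp1+W_2(\lambda)$. The constants do not depend on the network or on $\lambda\ge1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:orders}.
\end{proof}

\subsection{Comparison with Arbitrary Strategies}\label{sec:limits}

Let $\mathcal N_k^s$ be the set of agents that can reach $k$ in at most $s$ hops. With one communication round per step, the decision of agent $k$ at time $i$ is a possibly randomized function of
\begin{equation}\label{eq:cone}
\{\xi_{\ell,i-s+1}:\ 1\le s\le i,\ \ell\in\mathcal N_k^s\}.
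\end{equation}
No limit is placed on memory or on the length of the messages.

\begin{theorem}[{\bf Lower bound for all strategies}]\label{th:converse}
Let $n_k\ge0$ be the largest integer with $\sum_{s=1}^{n_k}|\mathcal N_k^s|\le\Lambda/(4D_{\max})$. For small $\eps$, every strategy based on \eqref{eq:cone} satisfies $p_k\ge\eps n_k/C$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

On a \emph{torus} of fixed dimension $d$ with equal sides, each agent gives weight $1/(2d+1)$ to itself and to each lattice neighbor. By \emph{expanders} we mean symmetric matrices $A$ with at most $\Delta$ nonzero entries per column and second largest eigenvalue modulus at most $\rho$, where $\Delta$ and $\rho<1$ are fixed.

\begin{corollary}[{\bf Scaling laws}]\label{cor:scaling}
For each topology in Table~\ref{tab}, and for every dependence of $K$ on $\eps$,
\begin{equation}\label{eq:scaling}
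\inf_{\gamma\ge1/2}\max_kp_k\asymp\eps\Big(\frac\Lambda K+f(\Lambda)\Big),\qquad \gamma^\star\asymp\min\Big\{K,\frac{\Lambda}{f(\Lambda)}\Big\},
\end{equation}
with $f$ taken from the appropriate DHS column. With $f$ taken from the last column, $\eps(\Lambda/K+f(\Lambda))$ is, up to a constant, a lower bound for all strategies.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:orders}.
\end{proof}

\begin{table}[ht]
\caption{The function $f(\Lambda)$, where $\Lambda=\log(1/\eps)$}\label{tab}
\centering\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lccc}
Topology & DHS, bounded LLRs & DHS, Gaussian case & Lower bound\\\hline
Ring ($d=1$) & $\Lambda^{2/3}$ & $\Lambda^{2/3}$ & $\Lambda^{1/2}$\\
Torus, $d=2$ & $\Lambda^{1/2}$ & $(\Lambda\log\Lambda)^{1/2}$ & $\Lambda^{1/3}$\\
Torus, $d\ge3$ & $\Lambda^{2/(d+2)}$ & $\Lambda^{1/2}$ & $\Lambda^{1/(d+1)}$\\
Expander & $\log\Lambda$ & $\Lambda^{1/2}$ & $\log\Lambda$
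\end{tabular}
\end{table}

For the binary Gaussian model, the leading constant often has a closed form.

\begin{corollary}[{\bf Return probabilities}]\label{cor:green}
Consider the Gaussian case with $H=2$, on tori with $d\ge2$ or on expanders, and let $K\ge\Lambda$. Let $\bar\eps$ be the stationary probability of a switch, and let $G=\max_k\sum_{1\le s\le\sqrt\Lambda}[A^{2s}]_{kk}$. Then
\begin{equation}
\inf_{\gamma\ge1/2}\max_kp_k\sim2\bar\eps\sqrt{\frac{G\Lambda}{D}},\qquad \gamma^\star\sim\frac12\sqrt{\frac{\Lambda}{DG}} .
\end{equation}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:orders}.
\end{proof}

These results have three consequences for design.
\begin{itemize}
\item \textbf{Network size}: The error falls like $1/K$ until $K$ reaches the order $\Lambda/f(\Lambda)$, and then it saturates. On a ring, this happens at $K\asymp\Lambda^{1/3}$.
\item \textbf{Failure of $\gamma=K$}: Suppose that $B(\Lambda)\to\infty$, $K/\gamma^\star\to\infty$, and $\gamma=K$. By Lemma~\ref{lem:barrier}(i) below, $b=o(B(\alpha\Lambda))$ for every fixed $\alpha\in(0,1]$. Theorem~\ref{th:main}(b) then shows that the error of the worst agent eventually exceeds every fixed positive power of $\eps$.
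\item \textbf{Quantization}: If every column of $A$ has at most $\Delta$ nonzero entries, then $W_2(\Lambda)\ge\sqrt\Lambda/\Delta$. In the Gaussian case, the error is thus at least of order $\eps\sqrt\Lambda$ on every bounded-degree network. Now let $H=2$ and let each agent keep only the sign of its LLR. The resulting Bernoulli model has bounded LLRs. On expanders with $K\ge\Lambda$, DHS then has error of order $\eps\log\Lambda$. By Theorem~\ref{th:converse}, this order is optimal even among strategies that use the unquantized data.
\end{itemize}

\section{Concluding Remarks}

Under rare transitions, the error and the best tuning of DHS are governed by the stopping problem \eqref{eq:barrier}, uniformly over networks of any size. The tuned strategy attains the centralized constant on fixed networks. With bounded LLRs, it attains the best possible order on expanders of every size.

Some cases are not settled here. Theorem~\ref{th:main} does not describe the critical window $\gamma\sim\gamma^\star$, which on a fixed network contains the value $\gamma=K$. Above the threshold, it does not identify the error of each individual agent. On large tori, DHS does not meet the bound of Theorem~\ref{th:converse}. Finally, the proofs use the positivity of all the rates $q(\theta,\theta')$.

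\appendices

\section{Properties of the Barrier}\label{app:barrier}

Apply Assumption~\ref{as:spread} up to a deterministic bound on $\sigma$, and again to the walk restarted at time $\sigma$. This gives, for every bounded stopping time,
\begin{equation}\label{eq:wald}
\Big|\e_k\sum_{s=1}^\sigma D_{X_s}-\bar D\,\e_k\sigma\Big|\le2C_0 .
\end{equation}
If $D_\ell=0$, then $Y=0$ and the only value of finite cost is $m=0$. Otherwise, $I_\ell$ is convex and vanishes only at $-D_\ell$. Since the list of likelihoods is finite, in both cases
\begin{equation}\label{eq:linear}
(m+D_\ell/2)_+\le C\,I_\ell(m),\qquad I_\ell(m)\ge1/C\quad\text{whenever }m>-D_\ell/2 .
\end{equation}
Replacing $m$ by $\max\{m,-D_\ell\}$ does not increase the cost, so we may assume $m\ge-D_\ell$ when maximizing. Define
\begin{equation}
U(\lambda)=\sup\sum_{s,\ell}P_s(k,\ell)\,\big(m(s,\ell)+D_\ell/2\big)_+ ,
\end{equation}
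where the supremum is over agents, pairs, and fields of cost at most $\lambda$. Clearly $B\le1+U$.

\begin{lemma}[{\bf Regularity of the barrier}]\label{lem:barrier}
Let $\lambda\ge1$.
\begin{enumerate}
\item[(i)] $W_1(\lambda)\le CB(\lambda)$. For $a\ge1$, both $U(a\lambda)$ and $B(a\lambda)$ are at most $CaB(\lambda)$.
\item[(ii)] Every field of cost at most $2\lambda$ and every $\sigma$ satisfy $\sum gm\le CB(\lambda)-\e_k\sigma/(2C_0)$.
\item[(iii)] $B((1+\delta)\lambda)\le(1+C\delta)B(\lambda)$ for $0<\delta\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $B=B(\lambda)$. We first bound exit times. A nonconstant LLR is positive with positive probability. Hence there are constants $a_0,C_1>0$ with $I_\ell(a_0D_\ell)\le C_1$ for all agents and pairs.

Let $S$ be a set of at most $\lambda/C_1$ points, and let $\sigma$ be the first $s\ge1$ with $(s,X_s)\notin S$. The field equal to $a_0D_\ell$ on $S$ and to $-D_\ell$ elsewhere has cost at most $\lambda$. By \eqref{eq:wald},
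\[
B\ge a_0(\bar D\,\e_k\sigma-2C_0)-(1+a_0)D_{\max}.
\]
The mean exit time from any such set, from any starting agent, is therefore at most $C_2B$ for a constant $C_2$.

(i) Put $n_0=\lceil2C_2B\rceil$ and $V=\lambda/(C_1n_0)$. Fix $k$, and define
\[
c_s(\ell)=\big(P_s(k,\ell)-1/V\big)_+,\qquad g_1(\ell)=P_1(k,\ell),\qquad g_{s+1}(\ell)=\sum_jc_s(j)P_1(j,\ell).
\]
Double stochasticity gives $g_{s+1}(\ell)\ge P_{s+1}(k,\ell)-1/V$. Thus $c_s\le g_s$ for all $s\ge1$. Consider the rule that, on arrival at $(s,\ell)$, continues with probability $c_s(\ell)/g_s(\ell)$. Its occupation probabilities are $g(s,\ell)=g_s(\ell)$.

This rule continues only from points where $P_s(k,\ell)>1/V$. There are at most $V$ such points at each lag, and so at most $\lambda/C_1$ in any $n_0$ consecutive lags. By the exit-time bound and Markov's inequality, the rule survives each block of $n_0$ steps with conditional probability at most $1/2$. Therefore $\sum g\le2n_0\le CB$. We also have
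\begin{equation}\label{eq:split}
P_s(k,\ell)\le g(s,\ell)+1/V,\qquad \lambda/V\le CB .
\end{equation}
Summing \eqref{eq:split} over $\lceil\lambda\rceil$ points proves $W_1(\lambda)\le CB$.

Now let $m\ge-D_\ell$ have cost at most $a\lambda$. By convexity, $m'=-D_\ell+(m+D_\ell)/a$ has cost at most $\lambda$. Apply \eqref{eq:barrier} to $m'$ and to the rule above, truncated at a time that tends to infinity. By monotone convergence,
\[
\sum g\,(m+D_\ell)=a\sum g\,(m'+D_\ell)\le a(B+2n_0D_{\max}).
\]
Together with \eqref{eq:split} and \eqref{eq:linear}, this gives $U(a\lambda)\le CaB+Ca\lambda/V\le CaB$. The bound on $B(a\lambda)$ follows.

(ii) Use $m\le(m+D_\ell/2)_+-D_\ell/2$, followed by $g\le P_s$, part (i), and \eqref{eq:wald}.

(iii) Suppose that $m$ has cost at most $(1+\delta)\lambda$ and $\sum gm\ge0$. By (ii), $\e_k\sigma\le CB$. Define $m'$ as above with $a=1+\delta$. Then $m=(1+\delta)m'+\delta D_\ell$, so
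\[
\sum gm\le(1+\delta)B+\delta D_{\max}\e_k\sigma\le(1+C\delta)B. \qedhere
\]
\end{proof}

\section{A Comparison Lemma}\label{app:comparison}

Number the steps of a time window by $t=1,\ldots,n$. Fix a \emph{reference} hypothesis $\theta$, which need not be the true one, and define
\[
y_t(k,\theta')=\frac1\gamma\log\frac{\mu_{k,t}(\theta')}{\mu_{k,t}(\theta)},\quad
v_t(k,\theta')=\frac1\gamma\log\frac{\eta_{k,t+1}(\theta')}{\eta_{k,t+1}(\theta)},\quad
Y_t(k,\theta')=\log\frac{L_k(\xi_{k,t}|\theta')}{L_k(\xi_{k,t}|\theta)} .
\]
The adapt and combine steps become
\begin{equation}\label{eq:rec}
y_t=P(Y_t+v_{t-1}),
\end{equation}
with $P$ acting on the agent index. For $x\in\mathbb R^\Theta$ and $c\ge0$, let
\[
(R_cx)(\theta')=\max\{x(\theta'),\ \max x-c\}.
\]
This map is monotone and commutes with the addition of constants. It also satisfies $R_{c+w}(x+r)\le R_cx+R_wr$.

Put $b_\pm=b(1\pm2\Lambda^{-1}\log\Lambda)$. For small $\eps$, the evolve step at each agent satisfies
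\begin{align}
|v_t|&\le b_+,\label{eq:e1}\\
v_t&\le R_{b_-}y_t+4/\Lambda,\label{eq:e2}\\
v_t&\ge y_t-4/\Lambda\quad\text{if $\theta$ maximizes that agent's belief at time $t$.}\label{eq:e3}
\end{align}
Indeed, \eqref{eq:e1} holds because all entries of $\eta$ lie in $[\eps/\Lambda^2,1]$. Next, $v_t(\theta')=\varphi(\theta')-\varphi(\theta)$, where
\[
\varphi(\theta')=\gamma^{-1}\log\sum_{\theta''}\bT(\theta'|\theta'')e^{\gamma y_t(\theta'')}.
\]
The sum is at least $e^{-1/\Lambda}e^{\gamma y_t(\theta')}$. It is at most
\[
e^{\gamma y_t(\theta')}+C\eps e^{\gamma\max y_t}\le\max\big\{(1+1/\Lambda)e^{\gamma y_t(\theta')},\ (1+\Lambda)C\eps e^{\gamma\max y_t}\big\}.
\]
Since $\gamma\ge1/2$ and $(1+\Lambda)C\eps\le e^{-\gamma b_-}$, we get $y_t-2/\Lambda\le\varphi\le R_{b_-}y_t+2/\Lambda$. As $y_t(\theta)=0$, this proves \eqref{eq:e2} and \eqref{eq:e3}.

The next lemma separates drift from noise. It takes no union bound over the agents, which is what allows $K$ to be arbitrary.

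\begin{lemma}[{\bf Comparison}]\label{lem:comp}
Let $b\to\infty$, $n=O(b)$, and $c=b_--\sqrt b$. Suppose that, under some law $\qr$ and filtration $(\mathcal F_t)$:
\begin{itemize}
\item $Y_t=m_t+Z_t$, where both terms vanish at the reference $\theta$. The $Z_t$ are martingale differences, and the norms $\|Z_t(\ell,\cdot)\|$ are uniformly integrable over $t$, $\ell$, and $\eps$.
\item $v_0(\ell,\theta')\le z(\theta')+e(\ell)$ for $\theta'\ne\theta$. Here $z$ is deterministic, $e\ge0$ is $\mathcal F_0$-measurable, and $\max_\ell\e_\qr e(\ell)=o(b)$.
\end{itemize}
Take deterministic numbers $\beta\in[0,c]$, $u\ge0$, and $d(\theta')\ge0$. Let $z_*=\max_{\theta'\ne\theta}z(\theta')$ and $d_*=\min_{\theta'\ne\theta}d(\theta')$. Let $\mathcal G$ be the event that
\begin{equation}\label{eq:drift}
\e_k\sum_{s=1}^\sigma m_{t-s+1}(X_s,\theta')\le\beta+(u-d(\theta'))\,\e_k\sigma
\end{equation}
for all $k$, $\theta'\ne\theta$, $t\le n$, and stopping times $1\le\sigma\le t$. Then there are variables $\bar r(k)\ge0$, with $\max_k\e_\qr\bar r(k)=o(b)$, such that on $\mathcal G$ and for $\theta'\ne\theta$,
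\begin{equation}\label{eq:comp}
y_n(k,\theta')\le un+\beta+\max\big\{z(\theta')-d(\theta')n,\ (z_*+\beta-d_*n)_+-c\big\}+\bar r(k).
\end{equation}
\end{lemma}

\begin{proof}
Let $w=\sqrt b$, so that $c+w=b_-$. Define two processes by
\begin{align*}
x_t&=P(m_t+\tilde x_{t-1}), & \tilde x_t&=R_cx_t, & \tilde x_0(\ell,\theta')&=z(\theta'),\\
r_t&=P(Z_t+\tilde r_{t-1}), & \tilde r_t&=R_wr_t, & \tilde r_0(\ell,\theta')&=e(\ell).
\end{align*}
The recursion for $x_t$ is used only at $\theta'\ne\theta$, and we set $x_t(\cdot,\theta)=0$. The recursion for $r_t$ is used at all hypotheses, and it gives $r_t(\cdot,\theta)\ge0$. Induction using \eqref{eq:rec}, \eqref{eq:e2}, and the properties of $R$ yields
\[
y_t\le x_t+r_t+4t/\Lambda .
\]
We take $\bar r(k)=\max_{\theta'}r_n(k,\theta')+4n/\Lambda$ and bound the two processes separately.

\emph{The noise.} Let
\[
\Phi(r)=\max_\nu\Big\{\langle\nu,r\rangle-\frac w2\|\nu\|_2^2\Big\},
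\]
where $\nu$ ranges over probability vectors on $\Theta$. This function is convex, and $\max r-w/2\le\Phi(r)\le\max r$. Its gradient is the maximizer $\nu$, which is the Euclidean projection of $r/w$ onto the simplex. In particular, the gradient is $(1/w)$-Lipschitz.

The projection has the form $\nu=(r-\tau)_+/w$, and $\nu\le1$ forces $\tau\ge\max r-w$. Hence the maximizer for $R_wr$ vanishes on every coordinate that $R_w$ has raised. It follows that $\Phi(R_wr)=\Phi(r)$. Furthermore,
\[
\Phi(\tilde r+Z)\le\Phi(\tilde r)+\langle\nabla\Phi(\tilde r),Z\rangle+\min\{\|Z\|_2^2/w,\ 2\|Z\|_2\}.
\]
Apply this with $\tilde r=\tilde r_{t-1}(\ell,\cdot)$ and $Z=Z_t(\ell,\cdot)$. The linear term has mean zero. The last term has mean $o(1)$ uniformly, by uniform integrability and $w\to\infty$. By convexity of $\Phi$, the quantity $\max_k\e_\qr\Phi(\tilde r_t(k,\cdot))$ therefore grows by at most $o(1)$ per step. Thus
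\[
\max_k\e_\qr\bar r(k)\le\max_\ell\e_\qr e(\ell)+o(n)+w/2+4n/\Lambda=o(b).
\]

\emph{The drift.} We prove by induction on $t$ that, on $\mathcal G$,
\begin{equation}\label{eq:ind}
x_t(k,\theta')\le ut+\beta+\max\big\{z(\theta')-d(\theta')t,\ (z_*+\beta-d_*t)_+-c\big\}.
\end{equation}
The recursion for $x_t(\cdot,\theta')$ is the dynamic programming equation of an optimal stopping problem:
\[
x_t(k,\theta')=\max_{1\le\sigma\le t}\e_k\Big[\sum_{s=1}^\sigma m_{t-s+1}(X_s,\theta')+T_\sigma\Big].
\]
Here $T_\sigma=\max x_{t-\sigma}(X_\sigma,\cdot)-c$ if $\sigma<t$, and $T_t=z(\theta')$. Since $\beta\le c$ and $u\ge0$, the induction hypothesis gives $\max x_j(\ell,\cdot)\le uj+(z_*+\beta-d_*j)_+$ for $1\le j<t$. Consequently, on $\{\sigma<t\}$,
\[
(u-d(\theta'))\sigma+T_\sigma\le ut+(z_*+\beta-d_*t)_+-c .
\]
On $\{\sigma=t\}$, the left side equals $ut+z(\theta')-d(\theta')t$. Combining these with \eqref{eq:drift} proves \eqref{eq:ind}.
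\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

In the next two lemmas, we condition on the state path and on the beliefs at the start of the window. The conclusions are uniform over these beliefs, the agents, and the admissible window lengths, because the proofs apply to any sequence of such choices.

\begin{lemma}[{\bf False alarms}]\label{lem:false}
Suppose that $b\to\infty$ and $\liminf b/B(\Lambda)>1$. There is $n=O(b)$ such that, for small $\eps$, an agent errs with probability at most $\eps$ after $n$ consecutive steps in the same state.
\end{lemma}

\begin{proof}
Let $0<\delta\le1/3$, and consider a field of cost at most $(1+3\delta)\Lambda$. Combine the bounds in Lemma~\ref{lem:barrier}(iii) and (ii) with weights $1-\delta$ and $\delta$. If $\delta$ is fixed and small enough, then eventually
\begin{equation}\label{eq:slack}
\sum gm\le(1+C\delta)B(\Lambda)-\frac{\delta}{2C_0}\e_k\sigma\le(1-\delta)b-\frac{\delta}{2C_0}\e_k\sigma .
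\end{equation}
Set $n=\lceil6C_0b/\delta\rceil$, and use the true state $\theta$ as the reference.

Suppose that, along a subsequence, the event $\mathcal E=\{\max_{\theta'\ne\theta}y_n(k,\theta')\ge0\}$ has probability greater than $\eps$. Let $\qr=\pr(\cdot\,|\,\mathcal E)$, so that $\dkl(\qr\|\pr)\le\Lambda$. Let $\mathcal F_t$ be generated by the observations up to step $t$. Let $h_t(\ell)$ be the divergence of the $\qr$-conditional law of $\xi_{\ell,t}$, given $\mathcal F_{t-1}$, from $L_\ell(\cdot|\theta)$. The chain rule and the superadditivity of divergence from a product measure give
\begin{equation}\label{eq:budget}
\sum_{t,\ell}\e_\qr h_t(\ell)\le\Lambda .
\end{equation}

Put $J_\ell(m)=\max_{\theta'\ne\theta}I_\ell^{\theta\theta'}(m(\theta'))$. Chernoff's bound, applied to both tails, gives $\pr(J_\ell(Y_t(\ell,\cdot))>x)\le2He^{-x}$. Hence $\log\e\exp\{J_\ell(Y_t(\ell,\cdot))/(1+\delta)\}\le C_\delta$ for a constant $C_\delta$. Let $M=(1+\delta)C_\delta/\delta$, and define
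\[
m_t(\ell,\cdot)=\begin{cases}\e_\qr[Y_t(\ell,\cdot)\,|\,\mathcal F_{t-1}], & h_t(\ell)\le M,\\ Y_t(\ell,\cdot), & h_t(\ell)>M,\end{cases}\qquad Z_t=Y_t-m_t .
\]
Since $h_t(\ell)$ is $\mathcal F_{t-1}$-measurable, the $Z_t$ are martingale differences under $\qr$.

We use the entropy inequality
\[
\e_\qr[f(\xi_{\ell,t})\,|\,\mathcal F_{t-1}]\le h_t(\ell)+\log\e e^{f(\xi_{\ell,t})}
\]
three times.
\begin{itemize}
\item If $h_t(\ell)\le M$, letting $f$ range over multiples of an LLR gives $J_\ell(m_t(\ell,\cdot))\le h_t(\ell)$.
\item If $h_t(\ell)>M$, taking $f=J_\ell(Y)/(1+\delta)$ gives
\[
\e_\qr[J_\ell(m_t(\ell,\cdot))\,|\,\mathcal F_{t-1}]\le(1+\delta)(h_t(\ell)+C_\delta)\le(1+2\delta)h_t(\ell).
\]
\item If $h_t(\ell)\le M$, then for all $a,x>0$,
\[
\e_\qr\big[\|Y\|1_{\{\|Y\|>x\}}\,\big|\,\mathcal F_{t-1}\big]\le a^{-1}\big(M+\log\e\exp\{a\|Y\|1_{\{\|Y\|>x\}}\}\big).
\]
Choosing first $a$ and then $x$ large makes this arbitrarily small. As $Z_t(\ell,\cdot)=0$ when $h_t(\ell)>M$, the norms $\|Z_t(\ell,\cdot)\|$ are uniformly integrable.
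\end{itemize}

By \eqref{eq:budget}, the total cost $\sum_{t,\ell}J_\ell(m_t(\ell,\cdot))$ has $\qr$-mean at most $(1+2\delta)\Lambda$. It is therefore at most $(1+3\delta)\Lambda$ with $\qr$-probability at least $\delta/2$. On that event, \eqref{eq:slack} gives \eqref{eq:drift} with $\beta=(1-\delta)b$, $u=0$, and $d=\delta/(2C_0)$.

Apply Lemma~\ref{lem:comp} with $z=b_+$ and $e=0$. Since $dn\ge3b$, the maximum in \eqref{eq:comp} equals $-c$. Thus, with $\qr$-probability at least $\delta/2$,
\[
\max_{\theta'\ne\theta}y_n(k,\theta')\le-\delta b+o(b)+\bar r(k).
\]
The left side is nonnegative $\qr$-almost surely. This contradicts $\e_\qr\bar r(k)=o(b)$.
\end{proof}

\begin{lemma}[{\bf Response to a switch}]\label{lem:delay}
Let $b\to\infty$ and fix $\delta\in(0,1)$. Suppose that the state is $\theta_0$ for $N_0=\lceil3C_0b\rceil$ steps and then $\theta\ne\theta_0$ for $n=O(b)$ steps. An agent's final error probability tends to $1$ if $1\le n\le(1-\delta)b/\bar D(\theta,\theta_0)$. It tends to $0$ if $n\ge(1+\delta)b/\bar D(\theta,\theta_0)$.
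\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:comp} three times, with $\qr=\pr$, $m_t=\e Y_t$, and $\beta=2C_0$. Each time, \eqref{eq:drift} follows from \eqref{eq:wald}.

On the first $N_0$ steps, take the reference $\theta_0$, with $z=b_+$, $e=0$, $u=0$, and $d=1/C_0$. We obtain $y_{N_0}(k,\theta')\le\beta-c+\bar r(k)$ for $\theta'\ne\theta_0$. By \eqref{eq:e2}, the priors at the switch satisfy
\begin{equation}\label{eq:equil}
v_{N_0}(k,\theta')\le-b+e(k)\quad(\theta'\ne\theta_0),\qquad e\ge0,\qquad \max_k\e\,e(k)=o(b).
\end{equation}

On the next $n$ steps, first keep the reference $\theta_0$. The mean LLR is $D_\ell(\theta,\theta_0)-D_\ell(\theta,\theta')\le D_\ell(\theta,\theta_0)$, where $D_\ell(\theta,\theta)=0$. Take $z=-b$, $u=\bar D(\theta,\theta_0)$, and $d=0$. This gives
\[
y_n(k,\theta')\le n\bar D(\theta,\theta_0)-b+o(b)+\bar r(k),\qquad\theta'\ne\theta_0 .
\]
In the first range of $n$, the agent therefore still selects $\theta_0$ with probability tending to one.

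Finally, take the reference $\theta$ on these $n$ steps. By \eqref{eq:e1}, the change of reference increases the initial log-ratios by at most $b_+$. After adding $b_+-b$ to $e$, we may use $z(\theta_0)=b$ and, by \eqref{eq:equil}, $z(\theta')=0$ for $\theta'\notin\{\theta,\theta_0\}$. Take $u=0$ and $d(\theta')=\bar D(\theta,\theta')$. In the second range of $n$, we have $b-d(\theta_0)n\le-\delta b$ and $d_*n\ge b/(C_0D_{\max})$. The right side of \eqref{eq:comp} is then at most $-b/C'+\bar r(k)$ for every $\theta'\ne\theta$. The agent selects $\theta$ with probability tending to one.
\end{proof}

\subsection{Proof of Part (a)}

Choose $N=O(b)$ with $N\ge N_0$. When Lemma~\ref{lem:false} applies, also take $N$ at least as large as its window. Note that $N=O(\Lambda)$. Consider the last $2N$ steps up to a time $i\ge2N$.

For $1\le n<N$, consider the event that the state is $\theta_0$ on the first $2N-n$ of these steps and $\theta\ne\theta_0$ on the last $n$. Its probability is $(1+o(1))\eps\pi(\theta_0)q(\theta_0,\theta)$, uniformly in $n$. Sum over $n$, $\theta_0$, and $\theta$, and apply Lemma~\ref{lem:delay} with arbitrarily small $\delta$. These disjoint events contribute $(1+o(1))\chi\eps b$ to $p_{k,i}$, which proves the lower bound.

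Outside these events, either the window contains at least two switches, or the state is constant on the last $N$ steps. The first case has probability $O(\eps^2N^2)=o(\eps b)$. Under the additional hypothesis, Lemma~\ref{lem:false} shows that the second case contributes at most $\eps=o(\eps b)$. \qed

\subsection{Proof of Part (b)}

We will use the data processing inequality in the form
\begin{equation}\label{eq:dp}
\qr(\mathcal E)\log\frac1{\pr(\mathcal E)}\le\dkl(\qr\|\pr)+\log2 .
\end{equation}
Let $\lambda=\alpha\Lambda$ and $B=B(\lambda)$. By Lemma~\ref{lem:barrier}(i), $B\to\infty$. Fix $\delta>0$ such that eventually $b\le(1-4\delta)B$.

By Lemma~\ref{lem:barrier}(iii), for a small fixed $\zeta>0$ there are an agent $k$, a pair $(\theta,\theta')$, a stopping time $\sigma$, and a field $m\ge-D_\ell$ of cost at most $(1-3\zeta)\lambda$, such that $\sum gm\ge(1-\delta/2)B$. By Lemma~\ref{lem:barrier}(ii), $\e_k\sigma\le CB$.

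Truncate $\sigma$ at $n=\lceil\Lambda^2\rceil$. Given the history up to lag $n$, the expected remaining reward is at most $B$. The truncation therefore loses at most $B\,\e_k\sigma/n\le C$. We may thus assume that
\begin{equation}
\sigma\le n,\qquad \e_k\sigma\le CB,\qquad \sum gm\ge(1-\delta)B .
\end{equation}
Take any window of $n$ steps, and let $\pr$ denote probability given that the state is $\theta$ throughout it. With reference $\theta$, define
\[
F=\sum_{s,\ell}g(s,\ell)Y_{n-s+1}(\ell,\theta'),\qquad \mathcal E=\{F\ge(1-2\delta)B\}.
\]

\emph{The probability of $\mathcal E$.} We construct a product law $\qr$ for the observations in the window. Fix $\omega>0$ with $\omega\,\e_k\sigma\le\delta B/2$, and let $M$ be a large constant.

At a point with $I_\ell(m)>M$, condition the observation on $Y\ge m-\omega$. The resulting divergence is $-\log\pr(Y\ge m-\omega)$, which is at most $(1+\zeta)I_\ell(m)$ if $M$ is large enough. For $Y$ unbounded above, this follows from Assumption~\ref{as:lik}. For $Y$ with finite essential supremum $y^*$, finite cost forces $m\le y^*$, so the divergence is bounded by a constant that we may take below $M$.

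At every other point, use the exponential tilt under which $Y$ has mean $m$. If $m=y^*$, this means conditioning on the atom at $y^*$. The divergence is $I_\ell(m)$, and the variance of $Y$ is at most $C'$. Indeed, if $Y$ is unbounded above, then $I_\ell(m)\le M$ bounds the tilting parameter. If $Y$ is bounded above, it suffices to note that a nonnegative tilt does not increase the second moment of the negative part of $Y$.

Under $\qr$, the variable $F$ is at least $\sum gm-\omega\,\e_k\sigma$ plus a centered variable of variance at most $C'\sum g^2\le C'B$. Hence $\qr(\mathcal E)\to1$. Since $\dkl(\qr\|\pr)\le(1-2\zeta)\lambda$, inequality \eqref{eq:dp} eventually gives
\begin{equation}\label{eq:likely}
\pr(\mathcal E)\ge\eps^{\alpha(1-\zeta)} .
\end{equation}

\emph{From $\mathcal E$ to an error.} Define
\[
\Gamma_t(\ell)=\big(y_t(\ell,\theta')-v_t(\ell,\theta')-4/\Lambda\big)_+,\qquad \Gamma=\sum_{s=1}^{n-1}\sum_\ell P_s(k,\ell)\Gamma_{n-s}(\ell).
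\]
Expand \eqref{eq:rec} along the walk. Where the walk continues, use $v_t\ge y_t-4/\Lambda-\Gamma_t$. Where it stops, use $v_t\ge-b_+$. This yields
\[
y_n(k,\theta')\ge F-b_+-4\e_k\sigma/\Lambda-\Gamma .
\]
On $\mathcal E$, the right side is eventually at least $\delta B-\Gamma$. So either $\Gamma\ge1$ or agent $k$ errs at step $n$.

Let $\hat p$ be the largest error probability under $\pr$, over all agents and all steps of the window. By \eqref{eq:e3}, $\Gamma_t(\ell)=0$ unless agent $\ell$ errs at step $t$. By \eqref{eq:rec} and \eqref{eq:e1}, $\Gamma_t\le P|Y_t(\cdot,\theta')|+2b_+$. Assumption~\ref{as:lik} gives $\e(|Y|-\Lambda)_+\le C\eps^2$. Using Jensen's inequality, we obtain
\[
\e\,\Gamma_t(\ell)\le(\Lambda+2b_+)\hat p+C\eps^2 .
\]
Consequently, $\pr(\mathcal E)\le\hat p+\e\,\Gamma\le C\Lambda^3(\hat p+\eps^2)$. With \eqref{eq:likely}, this gives $\hat p\ge\eps^{\alpha(1-\zeta)}/(C\Lambda^3)$.

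The conditioning event has probability tending to $\pi(\theta)>0$. Hence every window contains a time $i$ with $\max_\ell p_{\ell,i}\ge\eps^{\alpha(1-\zeta/2)}$. For each $\eps$ there are finitely many agents, so the same bound holds for $\max_\ell p_\ell$. \qed

\subsection{Proof of Part (c)}

Fix $\delta\in(0,1)$. The choice $b=(1+\delta)B(\Lambda)$ has $\gamma\ge1/2$, because $B(\Lambda)\le\Lambda$. By (a), its error is $(1+\delta+o(1))\chi\eps B(\Lambda)$.

Conversely, split any sequence of choices of $\gamma$ according to whether $b\ge(1-\delta)B(\Lambda)$. When this holds, (a) gives an error of at least $(1-\delta-o(1))\chi\eps B(\Lambda)$. Otherwise, (b) with $\alpha=1$ gives $\max_kp_k/(\eps\Lambda)\to\infty$. Letting $\delta\to0$ proves \eqref{eq:main}. \qed

\section{Proofs of Theorem~\ref{th:order} and Corollaries~\ref{cor:scaling} and \ref{cor:green}}\label{app:orders}

\subsection{Theorem~\ref{th:order}}

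By \eqref{eq:linear}, a field of cost at most $\lambda$ exceeds $-D_\ell/2$ on at most $C\lambda$ points. These points can be divided into a bounded number of sets of size at most $\lceil\lambda\rceil$.

For bounded LLRs, finite cost forces $m\le C$. Hence $U\le CW_1$, and the reverse bound is Lemma~\ref{lem:barrier}(i).

In the Gaussian case, $\sum(m+D)^2\le4D\lambda$, and Cauchy--Schwarz gives $U\le CW_2$. Conversely, fix $k$ and a set $S$ of at most $\lceil\lambda\rceil$ points, with $\nu^2=\sum_SP_s(k,\ell)^2>0$. The field equal to $\sqrt\lambda P_s(k,\ell)/\nu$ on $S$ and to $-D$ elsewhere has cost at most $C\lambda$. By Lemma~\ref{lem:barrier}(i), $\sqrt\lambda\,\nu\le U(C\lambda)\le CB(\lambda)$. \qed

\subsection{Corollary~\ref{cor:scaling}}

Here $W_1$ and $W_2$ are evaluated at $\Lambda$. Each lag has an entry $P_s(k,\ell)\ge1/K$, so $W_1\ge\Lambda/K$. By Cauchy--Schwarz, $W_2\ge W_1/\sqrt2$.

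\emph{Tori.} Let $n=\lceil\Lambda^{2/(d+2)}\rceil$. We use the standard estimate $P_s(k,\ell)\le C'(s^{-d/2}+1/K)$. Splitting a set $S$ at lag $n$, and using $\sum_\ell P_s^2\le\max_\ell P_s$, gives
\begin{align*}
W_1&\le n+C'\Lambda(n^{-d/2}+1/K)\le C'(n+\Lambda/K),\\
W_2^2&\le C'\Lambda\sum_{s\le n}\Big(s^{-d/2}+\frac1K\Big)+C'\Lambda^2\Big(n^{-d}+\frac1{K^2}\Big)\le C'\Big(\Lambda\sum_{s\le n}s^{-d/2}+\frac{\Lambda^2}{K^2}\Big).
\end{align*}
The last step uses $\Lambda n/K\le n^2+\Lambda^2/K^2$ and $\Lambda^2n^{-d}\le n^2\le C'\Lambda\sum_{s\le n}s^{-d/2}$.

By Chebyshev's inequality, $X_s$ lies within Euclidean distance $2\sqrt s$ of $k$ with probability at least $3/4$. This ball contains $O(s^{d/2})$ agents, and the balls for $s\le n$ contain $O(\Lambda)$ points in total. Hence $W_1\ge n/C'$. Applying Cauchy--Schwarz on each ball gives $W_2^2\ge\Lambda\sum_{s\le n}s^{-d/2}/C'$. Evaluating the sum yields the torus entries.

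\emph{Expanders.} We have $\|P_s(k,\cdot)-1/K\|_2\le\rho^s$. Thus $W_2\le\sqrt2\Lambda/K+C'\sqrt\Lambda$, while the first lag gives $W_2\ge\sqrt\Lambda/\Delta$. Splitting at a lag $n\asymp\log\Lambda$ with $\rho^n\le1/\Lambda$ gives $W_1\le C'(\log\Lambda+\Lambda/K)$.

On any network of bounded degree, the first $\lfloor(\log\Lambda)/C'\rfloor$ lags have at most $\Lambda$ nonzero entries. Hence $W_1\ge\lfloor(\log\Lambda)/C'\rfloor$. By Lemma~\ref{lem:barrier}(i), this also proves that $B(\Lambda)\to\infty$ whenever the degrees are bounded.

Theorems~\ref{th:main}(c) and \ref{th:order} now give \eqref{eq:scaling}. For the last column of the table, apply Theorem~\ref{th:converse}. We always have $|\mathcal N_k^s|\le K$. In addition, $|\mathcal N_k^s|\le(2s+1)^d$ on tori and $|\mathcal N_k^s|\le(\Delta+1)^s$ on expanders. \qed

\subsection{Corollary~\ref{cor:green}}

By symmetry, $[A^{2s}]_{kk}=\sum_\ell P_s(k,\ell)^2$. The estimates above give $G\asymp\log\Lambda$ for $d=2$, and $G\asymp1$ in the other cases. In all cases, $B=B(\Lambda)\asymp\sqrt{G\Lambda}$.

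If the value in \eqref{eq:gauss} is nonnegative, Lemma~\ref{lem:barrier}(ii) gives $\sum g\le CB$. Since $K\ge\Lambda$,
\[
\|g\|_2^2\le G+CB\sup_{s>\sqrt\Lambda}\max_{k,\ell}P_s(k,\ell)=(1+o(1))G .
\]
Thus $B\le(2+o(1))\sqrt{DG\Lambda}$.

Conversely, take $\sigma=\lceil\sqrt\Lambda/\log\Lambda\rceil$ and an agent attaining $G$. The terms of $G$ with $s>\sigma$ sum to $O(\log\log\Lambda)$ for $d=2$, and to $o(1)$ otherwise. Hence $\|g\|_2^2\sim G$, while $D\sigma=o(B)$. By \eqref{eq:gauss}, $B\sim2\sqrt{DG\Lambda}$. Finally, $\chi\eps=\bar\eps/D$, and Theorem~\ref{th:main}(c) applies. \qed

\section{Proof of Theorem~\ref{th:converse}}\label{app:converse}

Let $N=n_k$, so that $N\le C\Lambda$, and fix $i>N$. We may assume $p_{k,i}\le\eps\Lambda$, since otherwise the bound holds at time $i$.

Fix $\theta_0\ne\theta$. For $0\le n\le N$, let $\mathcal H_n$ be the event that the state is $\theta_0$ at times $i-N,\ldots,i-n$ and $\theta$ at the remaining $n$ times up to $i$. Then $\pr(\mathcal H_0)\ge1/C$, and $\pr(\mathcal H_n)\ge\eps/C$ for $n\ge1$.

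Let $\qr_n$ be the law of the data \eqref{eq:cone} given $\mathcal H_n$. By the Markov property, the state path before time $i-N$ has the same law under all these events. Only the observations at lags $s\le n$ change their law, so
\[
\dkl(\qr_n\|\qr_0)\le\sum_{s\le n}\sum_{\ell\in\mathcal N_k^s}D_\ell(\theta,\theta_0)\le\Lambda/4 .
\]
Let $\mathcal E$ be the event that agent $k$ selects $\theta$. This is an error under $\mathcal H_0$, so $\qr_0(\mathcal E)\le C\eps\Lambda$. By \eqref{eq:dp}, for small $\eps$,
\[
\qr_n(\mathcal E)\le\frac{\Lambda/4+\log2}{\Lambda-\log(C\Lambda)}\le\frac12 .
\]
The agent therefore errs with conditional probability at least $1/2$ on each of the disjoint events $\mathcal H_1,\ldots,\mathcal H_N$. This gives $p_{k,i}\ge\eps N/C$. \qed

\end{document}
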